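# What spectral density does a wiggly one imitate at scattered sites?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose the spectral density of an isotropic field on $\mathbb R^d$ is a power law times a bounded factor that keeps oscillating, as it is for the spherical model. Stein (2015) showed that, under weak white noise, such a field can be predicted better than the behavior of its covariance at the origin suggests. This work considers exact observations at scattered sites and asks which fixed spectral density gives the same kriging error as the sites become dense. The sites may be any translation-equivariant function of a Poisson process that has finite intensity and finite mean kriging error under the power law. The oscillating factor must have a limiting distribution with no mass at zero and, when $d=1$, must satisfy a condition that rules out periodic components. The rescaled mean kriging error then converges to that of an effective spectral density, which solves Bruggeman's equation at each frequency. The limit depends on the oscillations only through their distribution, and the screening effect fails unless that distribution is degenerate. A grid behaves differently: for Stein's chirp model, the one-sided error ratio that he studied numerically has lower limit $2/e$ but no limit.

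*Keywords:* Kriging; screening effect; irregular sampling; spherical model; effective medium; asymptotic freeness

## 1. Introduction

Kriging from a few nearby observations is often almost as accurate as kriging from all of them. Write $e(S)$ for the error in predicting a field $Z$ at the origin from observations on $S$. An asymptotic screening effect holds for near sets $N_\epsilon\subset U_\epsilon$ if

$$\lim_{\epsilon\downarrow0} Ee(U_\epsilon)^2/Ee(N_\epsilon)^2=1. \tag{1}$$

Stein (2002, 2011) proves results of this kind for spectral densities that change slowly at high frequencies, and Porcu et al. (2020) treat some compactly supported covariances. Failures for particular models go back to Stein and Handcock (1989).

General negative results were obtained by Stein (2015), for isotropic spectral densities

$$f(u)=W(u)\,u^{-\alpha-d},\qquad \alpha>0, \tag{2}$$

in which $W$ wiggles. The main case is $W(u)=P(\rho(u))+o(1)$, where $P$ has period 1 and $\rho$ is an increasing phase function. If $Z$ is observed everywhere with white noise of spectral density $\epsilon$, the mean squared prediction error is

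$$\int_{\mathbb R^d}\frac{\epsilon f(|\omega|)}{\epsilon+f(|\omega|)}\,d\omega. \tag{3}$$

Proposition 3 of Stein (2015) evaluates (3) as $\epsilon\downarrow0$. For nonconstant $P$ the result is smaller than for the power law in which $W$ is replaced by its mean, and it does not depend on $\rho$.

That calculation relies on the fact that frequencies do not interact under white noise. Irregular sampling couples each frequency to the others, and Stein (2015, Section 5) notes how little is known about irregular observations. To our knowledge, no limit for the kriging error has been found for any wiggly model at irregular sites.

We ask a homogenization question. When $Z$ is observed exactly at dense scattered sites, is there a fixed function $w_*$ that can replace the oscillating factor, and what is it? The principal irregular term of the covariance suggests the arithmetic mean of $W$. The answer is instead a self-consistent mean. Sampling acts as a colored noise $\eta_w$ that depends on the model being sampled, and $w_*$ solves

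$$\frac1{w+\eta_w}=\int\frac{\nu(dy)}{y+\eta_w}, \tag{4}$$

where $\nu$ is the distribution of the values of $W$.

Equations of this type are the effective medium approximation of Bruggeman (1935) and the coherent potential approximation of Soven (1967). Neu and Speicher (1995) showed that the latter is exact when the disorder is free in the sense of free probability. For matrices, asymptotic freeness or its spectral consequences have been proved for random diagonal matrices paired with Fourier-type matrices by Tulino et al. (2010), Anderson and Farrell (2014), Magsino et al. (2021) and Kunisky (2023). Our proof borrows both ideas. What has to be shown here is that a deterministic isotropic oscillation becomes free of the kriging projection for dependent sites in continuous space. The freeness is over the functions of frequency, in the sense of Voiculescu (1995), and must be used without any noise to regularize the problem. No result from free probability is assumed.

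Section 2 describes the models and designs and defines $\eta_w$. Section 3 gives the limit and its consequence for screening. Section 4 treats the grid problem in Section 4 of Stein (2015), and Section 5 discusses what remains open.

## 2. Two ingredients

The first ingredient is the distribution of the wiggles. We assume the following about (2).

**(C1)** $W$ is bounded, and there is a probability distribution $\nu$ with $\nu(\{0\})=0$ such that, for every continuous $\varphi$,
$$\frac1U\int_0^U\varphi(W(u))\,du\to\int\varphi\,d\nu\quad\text{as }U\to\infty.$$

**(C2)** If $d=1$, then for every continuous $\varphi$ with $\int\varphi\,d\nu=0$,
$$\sup_x\Big|\frac1U\int_0^U\varphi(W(u))e^{iux}\,du\Big|\to0\quad\text{as }U\to\infty.$$

Write $\mu$ for the mean of $\nu$. The densities in Proposition 3 of Stein (2015) satisfy (C1) whenever $W$ is bounded and $P>0$ almost everywhere, with $\nu$ the distribution of $P$ over a period. Indeed, his conditions make the periods short relative to $u$ and make $\rho'$ asymptotically constant on each period.

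Two examples are of particular interest. The spherical model on $\mathbb R^3$ with range $\theta$ has $\alpha=1$ and $W(u)=\mu(1+\cos\theta u)+O(1/u)$. Stein's chirp model on $\mathbb R$,

$$h(u)=\frac{\sin(u^2/(2\pi))}{\pi u^2}+\frac{\psi_0+u^2}{\pi(1+u^2)^2},\qquad \psi_0=2+\frac1{2\pi^2}, \tag{5}$$

has $\alpha=1$ and $W(u)=\pi^{-1}\{1+\sin(u^2/(2\pi))\}+O(u^{-2})$. It satisfies (C2), by uniform approximation with trigonometric polynomials in the phase and the boundedness of the Fresnel integrals. The triangular model does not satisfy (C2).

The second ingredient is the design. Let $\Xi$ be a homogeneous Poisson process on $\mathbb R^d$ with independent marks. Call a point process $X=X(\Xi)$ *scattered* if it has intensity $\lambda\in(0,\infty)$ and $X(\Xi-x)=X(\Xi)-x$ for all $x$. Poisson, Matérn hard-core and Poisson cluster processes are examples.

Let $p=\lfloor\alpha/2\rfloor$. For a spectral density $F$ on $\mathbb R^d$, define the mean kriging error

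$$V_X(F)=E\inf\int\Big|1-\sum_jc_je^{i\omega^Tx_j}\Big|^2F(\omega)\,d\omega. \tag{6}$$

The infimum is over finite sums with $x_j\in X$ and $\sum c_jq(x_j)=q(0)$ for all polynomials $q$ of degree at most $p$. For $\alpha<2$ this is ordinary kriging. We allow complex weights, which changes nothing when $F$ is even. With $g(\omega)=|\omega|^{-\alpha-d}$ and $W_\epsilon(\omega)=W(|\omega|/\epsilon)$, a change of variables gives

$$V_{\epsilon X}(f)=\epsilon^\alpha V_X(gW_\epsilon). \tag{7}$$

We assume $V_X(g)<\infty$. For $\alpha<2$ it suffices that the distance to the nearest site has a finite moment of order $\alpha$.

A Poisson process satisfies this assumption for every $\alpha$. To see this, fix small balls $B_j$ such that polynomial interpolation from one point in each has uniformly bounded weights at 0. Let $R$ be the first integer for which every $RB_j$ contains a site. The kriging error is at most a constant times $R^\alpha$, and $R$ has all moments.

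Now let $w$ be a function on $\mathbb R^d$ that is bounded and bounded away from zero. Along a minimizing sequence in (6) with $F=gw$, the sums $\sum c_je^{i\omega^Tx_j}$ converge to the transfer function $H_w(\omega)$ of the kriging predictor. Define

$$m_w=EH_w,\qquad \eta_w=w(1-m_w)/m_w.$$

Thus the mean transfer function is the Wiener filter for a signal with spectral density $gw$ in a noise with spectral density $g\eta_w$. The following result extends the familiar aliasing formulas for lattices (Stein, 1999). Relations between functions of $\omega$ hold almost everywhere, and $0/0=0$.

**Proposition 1.** *Suppose $X$ is scattered and $V_X(g)<\infty$. Then $0<m_w\le1$, and $\eta_w$ is nondecreasing in $w$. Extend $\eta$ to all bounded $w\ge0$ by $\eta_w=\lim_{\delta\downarrow0}\eta_{w+\delta}$. Then $w_j\downarrow w$ implies $\eta_{w_j}\downarrow\eta_w$, and*

$$V_X(gw)=\int g\,\sigma_w\,d\omega,\qquad \sigma_w=\frac{w\eta_w}{w+\eta_w}. \tag{8}$$

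*For the constant function $w=1$, we have $\int m_1\,d\omega\le(2\pi)^d\lambda$.*

The proof is in the Appendix. Formula (8) has the same form as (3). The difficulty is that the noise now depends on the whole of $w$.

## 3. Main results

For $\eta\ge0$, put

$$\Phi(\eta)=\Big\{\int\frac{\nu(dy)}{y+\eta}\Big\}^{-1}-\eta,$$

so that (4) reads $w=\Phi(\eta_w)$. The function $\Phi$ is continuous, and it is nondecreasing by the Cauchy–Schwarz inequality. It lies between the lower end of the support of $\nu$ and $\mu$. By Jensen's inequality, $\Phi<\mu$ unless $\nu$ is degenerate.

**Proposition 2.** *Suppose $f$ satisfies (C1) and (C2), $X$ is scattered and $V_X(g)<\infty$. Put $w_0=\mu$ and $w_{j+1}=\Phi(\eta_{w_j})$. Then $w_j$ decreases to the largest bounded nonnegative solution $w_*$ of $w=\Phi(\eta_w)$. With $\eta_*=\eta_{w_*}$,*

$$\lim_{\epsilon\downarrow0}\epsilon^{-\alpha}V_{\epsilon X}(f)=V_X(gw_*)=\int_{\mathbb R^d}g(\omega)\int\frac{y\,\eta_*(\omega)}{y+\eta_*(\omega)}\,\nu(dy)\,d\omega. \tag{9}$$

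The proof is in the Appendix. The limit depends on $f$ only through $\alpha$ and $\nu$, so Stein's conclusion that the phase function is irrelevant carries over to these designs. When $d\ge2$, no regularity of the oscillations is needed beyond (C1).

Where $w_*>0$, write $m_*=w_*/(w_*+\eta_*)$. Then (4) becomes

$$\int\frac{y-w_*}{w_*+m_*(y-w_*)}\,\nu(dy)=0.$$

This is Bruggeman's equation, with the mean kriging transfer function in the role of the depolarization factor. Where kriging reproduces a frequency almost perfectly, $w_*$ is near the harmonic mean of $\nu$. Where kriging almost ignores a frequency, $w_*$ is near the arithmetic mean.

For the spherical model on $\mathbb R^3$ and for $h$, the distribution $\nu$ is the arcsine law on $[0,2\mu]$. Hence $\Phi(\eta)=(\eta^2+2\mu\eta)^{1/2}-\eta$ and, where $w_*>0$,

$$w_*=\mu\,\frac{2(1-m_*)}{2-m_*}.$$

### 3.1. Relation to the screening effect

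Let $V^J_{\epsilon X}(f)$ be the mean kriging error when only the $J$ sites nearest to 0 are used.

**Proposition 3.** *Under the conditions of Proposition 2, suppose $\nu$ is not degenerate. Then there are $J_\epsilon\to\infty$ such that*

$$\limsup_{\epsilon\downarrow0}\frac{V_{\epsilon X}(f)}{V^{J_\epsilon}_{\epsilon X}(f)}\le\frac{V_X(gw_*)}{\mu V_X(g)}<1.$$

To prove this, fix $J$ and a realization of $X$. By (C1), $\int\chi W_\epsilon\to\mu\int\chi$ for every integrable $\chi$. The quadratic form in the weights defined by $gW_\epsilon$ therefore converges to the positive definite form defined by $\mu g$, and the constrained minima converge. Fatou's lemma gives

$$\liminf_{\epsilon\downarrow0}\epsilon^{-\alpha}V^J_{\epsilon X}(f)\ge\mu V_X(g).$$

The same bound holds for any $J_\epsilon$ that tends to infinity slowly enough, and the first inequality follows from (9).

For the second inequality, $w_*\le\Phi(\eta_\mu)<\mu$ and $\eta_*\le\eta_\mu$. Hence $\sigma_{w_*}\le\sigma_\mu$, with strict inequality wherever $\eta_\mu>0$. That set has positive measure because $m_\mu=m_1$ is integrable. Now apply (8).

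In particular, (1) fails in mean over the design for the spherical model on $\mathbb R^3$ at Poisson sites, although the number of neighbors tends to infinity.

## 4. Observations on a grid

A grid is sensitive to the phase function. Stein (2015, Section 4) considers the one-sided problem for $h$, with ratio

$$R(\epsilon)=\frac{Ee(\{\epsilon,2\epsilon,\ldots\})^2}{Ee(\{\epsilon\})^2}$$

and simple kriging. From numerical results he conjectures that $\limsup R(\epsilon)<1$, and he suggests that $R(\epsilon)$ may converge to about $0.73$.

**Proposition 4.** *There is a continuous function $\Lambda<1$ of period $1/2$ such that $R(\epsilon)-\Lambda(\epsilon^{-2})\to0$ as $\epsilon\downarrow0$. The minimum of $\Lambda$ is $2/e$, and it is attained only at multiples of $1/2$. Consequently,*

$$2/e=\liminf_{\epsilon\downarrow0}R(\epsilon)<\limsup_{\epsilon\downarrow0}R(\epsilon)<1.$$

The proof is in the Appendix. The conjecture is thus true, but the limit does not exist. The numerical value is explained by $2/e\approx0.736$, since $\epsilon^{-2}$ is an integer for the spacings $0.01$, $0.02$, $0.04$, $0.05$ and $0.1$ used in his second figure. The periodicity in $\epsilon^{-2}$ comes from a quadratic exponential sum, as in the Talbot effect of optics (Berry and Klein, 1996).

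## 5. Discussion

For the models and designs in Proposition 2, the white noise formula (3) survives exact irregular sampling, provided that the noise is colored and is determined together with the effective model. Each iterate gives an upper bound $V_X(gw_j)$ for the limit, and these bounds decrease to it. Computing them does not involve the oscillations.

We have no closed form for $\eta_w$, even for Poisson sites, and no rate of convergence in (9). Proposition 3 does not say how fast $J_\epsilon$ may grow. The triangular model is not covered, because its oscillation correlates the field at a single lag and the proof needs that correlation to be spread over many lags. Finally, Proposition 4 concerns one-sided prediction, and we have not determined the interpolation error on a grid.

## Appendix A. Proofs

**Preliminaries.** Operators act on $L^2=L^2(\mathbb R^d,d\omega)$, and a function of $\omega$ also denotes multiplication by that function. Let $T_x$ be multiplication by $e^{i\omega^Tx}$. The symbol $\|\cdot\|$ means the $L^2$ norm for functions and the essential supremum of the operator norm for random operators.

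Call a bounded random operator $A$ *stationary* if $A(\Xi-x)=T_{-x}A(\Xi)T_x$. Its expectation commutes with every $T_x$, so it is multiplication by a bounded function, which we denote by $[A]$. For nonrandom functions $a$ and $b$, we have $[aAb]=a[A]b$. Put $\tau(A)=\int[A]\,d\omega$ for $A\ge0$, and $\|A\|_\tau^2=\tau(A^*A)$.

The Fourier transform identifies $L^2$ with functions of $x$. For a unit cube $C$ in the $x$ domain,

$$\tau(A)=(2\pi)^dE\operatorname{tr}(1_CA1_C), \tag{A.1}$$

so $\tau$ is a multiple of the usual trace per unit volume (Pastur and Figotin, 1992). If $\|A\|_\tau<\infty$, then $A1_C$ is Hilbert–Schmidt, so $A$ has a kernel in the $x$ domain. By stationarity the kernel has the form $a(\Xi-y,x-y)$, and

$$\|A\|_\tau^2=(2\pi)^dE\int|a(\Xi,z)|^2dz. \tag{A.2}$$

This representation and the Cauchy–Schwarz inequality give

$$\|A^*\|_\tau=\|A\|_\tau,\quad \|BAB'\|_\tau\le\|B\|\|A\|_\tau\|B'\|,\quad \int|[AB]|\le\|A\|_\tau\|B\|_\tau. \tag{A.3}$$

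Let $\mathcal K$ be the closure in $L^2$ of the finite sums $g^{1/2}\sum c_je^{i\omega^Tx_j}$ with $x_j\in X$ and $\sum c_jq(x_j)=0$ for all polynomials $q$ of degree at most $p$. For bounded $w\ge0$, let $Q_w$ be the projection onto the closure of $w^{1/2}\mathcal K$. It is stationary.

**Proof of Proposition 1.** For now, define $\sigma_w=w(1-[Q_w])$, so that

$$\int\sigma_w|\phi|^2=E\inf_{v\in\mathcal K}\int w|\phi-v|^2,\qquad \phi\in L^2. \tag{A.4}$$

By (A.4) and (6), both $\sigma_w$ and $V_X(gw)$ are nondecreasing in $w$ and continuous along decreasing sequences. Suppose first that $w$ is bounded away from zero.

Since $V_X(g)<\infty$, almost surely every rational point admits weights that reproduce polynomials. Hence $X$ contains finitely many sites $x_j$ with Lagrange polynomials $L_j$ for interpolation of degree $p$. The kriging error at $x$ is represented by

$$\gamma_x=(I-Q_w)\,(gw)^{1/2}\Big\{e^{i\omega^Tx}-\sum_jL_j(x)e^{i\omega^Tx_j}\Big\}.$$

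We have $\gamma_0=(gw)^{1/2}(1-H_w)$ and $\gamma_x(\Xi)=T_x\gamma_0(\Xi-x)$. If $\varphi=\Delta^{p+1}\varphi_0$ with $\varphi_0\in C_c^\infty$, the Lagrange terms integrate to zero against $\varphi$. Thus

$$\int\varphi(x)\gamma_x\,dx=(I-Q_w)(gw)^{1/2}\hat\varphi. \tag{A.5}$$

Taking expectations shows that $m_w=[Q_w]$.

The map $x\mapsto\gamma_x$ is an orbit of a strongly continuous unitary group on the square integrable functions of $(\Xi,\omega)$. Let $\Gamma$ be its spectral measure, whose total mass is $E\|\gamma_0\|^2=V_X(gw)$. The matrix coefficients of the group vanish at infinity, by the Riemann–Lebesgue lemma applied to product functions. Hence $\Gamma(\{0\})=0$.

Taking expected inner products in (A.5) for $\varphi$ and its translates gives $|\hat\varphi|^2d\Gamma=|\hat\varphi|^2g\sigma_w\,d\omega$. For each $\omega\neq0$, some such $\varphi$ has $\hat\varphi(\omega)\ne0$. Therefore $V_X(gw)=\int g\sigma_w$.

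Clearly $0\le m_w\le1$. If $m_w$ vanished on a set of positive measure, then almost surely every element of $\mathcal K$ would vanish there. This is impossible, because $X$ is infinite and a nonzero trigonometric polynomial vanishes only on a null set. Thus $\eta_w$ is finite, and $\sigma_w=w\eta_w/(w+\eta_w)$.

Next, let $v$ be a square integrable random element of $\mathcal K$ with $Ev=\phi$. For nonrandom $\zeta$,

$$|\langle w^{1/2}\phi,\zeta\rangle|^2=|E\langle w^{1/2}v,Q_w\zeta\rangle|^2\le E\|w^{1/2}v\|^2\int m_w|\zeta|^2.$$

Optimizing over $\zeta$ gives $E\|w^{1/2}v\|^2\ge\int w|\phi|^2/m_w$, that is,

$$\int\eta_w|\phi|^2\le E\int w|v-\phi|^2. \tag{A.6}$$

If $m_w$ is bounded away from zero on the support of $\phi$, equality holds for $v=w^{-1/2}Q_w(w^{1/2}\phi/m_w)$.

If $w\le w'$, inserting the optimal $v$ for $w'$ in (A.6) shows that $\eta_w\le\eta_{w'}$. If $w_j\downarrow w$, inserting the optimal $v$ for $w$ in the inequality for $w_j$ shows that $\eta_{w_j}\downarrow\eta_w$. These properties and (8) extend to all bounded $w\ge0$ by passing to the limit from $w+\delta$ and exchanging infima.

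Finally, let $\Pi_L$ be the projection onto the part of $\mathcal K$ generated by the sites in $[-L,L]^d$. Its expected rank is at most $\lambda(2L)^d$. For integers $R<L$ and $j\in\mathbb Z^d$ with $|j|_\infty\le L-R$, we have $\Pi_L(\Xi)\ge T_j\Pi_R(\Xi-j)T_{-j}$. Summing the traces over the cubes $C+j$ gives

$$(2L-2R)^dE\operatorname{tr}(1_C\Pi_R1_C)\le\lambda(2L)^d.$$

Let $L\to\infty$ and then $R\to\infty$. By (A.1), $\int m_1\le(2\pi)^d\lambda$. ∎

The proof of Proposition 2 uses two lemmas. Call a uniformly bounded family of functions $t=t_\epsilon$ *dispersed* if, for every $\chi\in L^1$,

$$\sup_x\Big|\int\chi(\omega)t_\epsilon(\omega)e^{i\omega^Tx}d\omega\Big|\to0\quad\text{as }\epsilon\downarrow0.$$

This property is preserved by sums, by uniform limits and by multiplication by a fixed bounded function.

**Lemma 1.** *Assume (C1) and (C2). Let $F(\omega,y)$ be bounded, measurable and Lipschitz in $y$ uniformly in $\omega$, with $\int F(\omega,y)\nu(dy)=0$. Then $F(\omega,W_\epsilon(\omega))$ is dispersed.*

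*Proof.* A partition of unity in $y$ approximates $F$ uniformly by finite sums of terms $a(\omega)\varphi(y)$, with $a$ bounded, $\varphi$ continuous and $\int\varphi\,d\nu=0$. It therefore suffices to treat $\varphi(W_\epsilon)$, and to test against a dense set of $\chi$. For $d=1$, step functions $\chi$ are handled by (C2).

For $d\ge2$, take $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$. The integral equals $\int_0^\infty\varphi(W(u/\epsilon))k_x(u)\,du$, where

$$k_x(u)=u^{d-1}\int_{S^{d-1}}\chi(u\vartheta)e^{iu\vartheta^Tx}d\vartheta.$$

The map $x\mapsto k_x$ is continuous into $L^1(0,\infty)$, and it tends to 0 as $|x|\to\infty$ by stationary phase on the sphere. Its range is therefore relatively compact. By (C1), the bounded functions $\varphi(W(\cdot/\epsilon))$ tend to zero against each $L^1$ function, and hence uniformly on that range. ∎

**Lemma 2.** *Let $A_1,\ldots,A_k$ be stationary with $[A_j]=0$, and let $t_1,\ldots,t_{k-1}$ be dispersed. Then, for every $\chi\in L^1$,*

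$$\int\big|\chi\,[A_1t_1A_2\cdots t_{k-1}A_k]\big|\,d\omega\to0.$$

*Proof.* The functions involved are uniformly bounded. It is therefore enough to show that

$$\int b\,[A_1t_1\cdots t_{k-1}A_k]\to0 \tag{A.7}$$

whenever $b=b_\epsilon$ satisfies $|b|\le1$ and vanishes outside a fixed bounded set $B_0$.

*Reduction to finite dependence.* Consider operators $\chi N$ of the following kind. The function $\chi$ is bounded with bounded support. The operator $N$ is multiplication in the $x$ domain by $N(x)=n(\Xi-x)$, where $n$ is bounded, has mean zero and depends only on $\Xi$ in a bounded region. By (A.2), finite sums of these operators are $\|\cdot\|_\tau$-dense among stationary $A$ with $\|A\|_\tau<\infty$ and $[A]=0$.

In (A.7), $A_k$ can be replaced by $A_k1_{B_0}$, which has finite $\|\cdot\|_\tau$. Approximate it by such a sum. In each resulting term, the factor $\chi$ allows $A_{k-1}$ to be replaced by $A_{k-1}1_{\operatorname{supp}\chi}$. Approximate that operator in turn, and continue to the left.

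An error $D$ standing between factors $G$ and $G'$ changes (A.7) by at most $|B_0|^{1/2}\|G\|\|D\|_\tau\|G'\|$, by (A.3). This bound is uniform in $\epsilon$. Since the approximations are chosen one after another, the total error can be made arbitrarily small. It remains to treat

$$\int a_k\,[N_1a_1N_2\cdots a_{k-1}N_k], \tag{A.8}$$

where the $a_j$ are uniformly bounded with fixed bounded supports, and $a_1,\ldots,a_{k-1}$ are dispersed.

*Cumulant expansion.* Write $\check a$ for the inverse Fourier transform of $a$. For smooth $a_j$, (A.8) equals

$$(2\pi)^d\int E\{N_1(x_1)\cdots N_k(x_k)\}\prod_{j=1}^k\check a_j(x_j-x_{j+1})\,dx_2\cdots dx_k,$$

with $x_1=x_{k+1}=0$. Expand the moment in joint cumulants. Only partitions $\mathcal P$ of $\{1,\ldots,k\}$ without singletons contribute. By finite dependence, each cumulant is a bounded, compactly supported function of the differences of its arguments. Fourier inversion turns (A.8) into

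$$\sum_{\mathcal P}\int_{L_{\mathcal P}}\kappa_{\mathcal P}(\omega_1,\ldots,\omega_k)\prod_{j=1}^ka_j(\omega_j). \tag{A.9}$$

Here $\kappa_{\mathcal P}$ is bounded and continuous. The integral is with respect to Lebesgue measure on

$$L_{\mathcal P}=\Big\{(\omega_1,\ldots,\omega_k):\sum_{j\in B}(\omega_j-\omega_{j-1})=0\text{ for every block }B\in\mathcal P\Big\},$$

where $\omega_0=\omega_k$. This subspace contains the diagonal, so each coordinate maps it onto $\mathbb R^d$. Bounded almost everywhere approximation therefore extends the equality of (A.8) and (A.9) to measurable $a_j$.

Approximate $\kappa_{\mathcal P}$ uniformly by polynomials on the relevant compact set, and absorb the monomials into the $a_j$. We may then assume $\kappa_{\mathcal P}=1$.

*Each partition contributes $o(1)$.* Choose $i<j$ in a common block with $j-i$ as small as possible. Let $\mathbf e\in\{0,1\}^k$ be the indicator of $\{i,\ldots,j-1\}$. Then $s\mathbf e\in L_{\mathcal P}$ for all $s\in\mathbb R^d$. If $j=i+1$, integrating first in this direction produces the factor $\int a_i\to0$.

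Otherwise, choose $l\ne i+1$ in the block of $i+1$. Minimality forces $l<i$ or $l>j$. Let $\mathbf e'$ be the indicator of the cyclic interval $l,l+1,\ldots,i$. Then $s'\mathbf e'\in L_{\mathcal P}$ for all $s'\in\mathbb R^d$, and the supports of $\mathbf e$ and $\mathbf e'$ meet only at $i$.

Integrate first in these two directions. The remaining variables range over a bounded set. When they are held fixed, the inner integral is a bounded multiple of

$$\iint a_i(\omega_i'+s+s')\,G_1(s)\,G_2(s')\,ds\,ds'.$$

The function $G_1$ contains a translate of $a_{i+1}$ as a factor, and $G_2$ contains a translate of $a_l$. Both are therefore uniformly bounded in $L^2$. By Plancherel's theorem, the integral is at most $\sup_x|\hat a_i(x)|\,\|G_1\|\|G_2\|$ in absolute value. This tends to zero because $i\le k-1$ and $a_i$ is dispersed. ∎

**Proof of Proposition 2.** The map $w\mapsto\Phi(\eta_w)$ is nondecreasing, is bounded by $\mu$ and is continuous along decreasing sequences. Hence $w_j$ decreases to a solution $w_*$. Every other solution is at most $\mu$, and so is at most every $w_j$. The second equality in (9) follows from (8), (4) and the identity $y\eta/(y+\eta)=\eta-\eta^2/(y+\eta)$.

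Let $M$ be a bound for $W+1$. We will show that

$$\int\sigma_{W_\epsilon}|\phi|^2\to\int\sigma_{w_*}|\phi|^2\quad\text{for bounded }\phi\in L^2. \tag{A.10}$$

This suffices. Take $\phi$ to be $g^{1/2}$ restricted to $R^{-1}<|\omega|<R$. Outside this annulus, both $g\sigma_{W_\epsilon}$ and $g\sigma_{w_*}$ are dominated by the integrable function $Mg\sigma_1$. Then (9) follows from (7) and (8).

*Step 1: $\delta\le W\le M$ for some $\delta>0$.* Write $w=w_*$, $Q=Q_w$, $m=m_w$ and $\eta=\eta_w$, and note that $\delta\le w\le M$. Put

$$A=Q-m,\qquad r=W_\epsilon/w,\qquad D=r-1,\qquad t=\frac{D}{1+mD}.$$

Then $[A]=0$, $[A^2]=m(1-m)$ and $\delta/M\le r\le M/\delta$. For an expression involving $W_\epsilon$, let $\operatorname{av}$ denote the result of replacing $W_\epsilon$ by $y$ and integrating against $\nu$. Since

$$1-mt=\frac1{1+mD}=\frac{w+\eta}{W_\epsilon+\eta},$$

equation (4) says that $\operatorname{av}t=0$. Thus $t$ is dispersed by Lemma 1. Moreover,

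$$1+(1-2m)t-m(1-m)t^2=\frac r{(1-m+mr)^2}\ge\min(r,1/r)\ge\frac\delta M.$$

Averaging gives

$$c:=m(1-m)\operatorname{av}t^2\le1-\delta/M. \tag{A.11}$$

Let $\psi=w^{1/2}\phi$, and define

$$z_0=(I-Q)\psi=(1-m)\psi-A\psi,\qquad z_j=(-At)^jz_0.$$

Suppose $s_1,\ldots,s_n$ are dispersed and $A_1,\ldots,A_{n-1}$ are stationary with $[A_j]=0$. Then

$$E\langle z_0,s_1A_1s_2\cdots A_{n-1}s_nz_0\rangle\to0. \tag{A.12}$$

Indeed, expand both copies of $z_0$. Each term containing a random operator is covered by Lemma 2, after any outer multipliers are taken outside the bracket. The only other possible term is $\int(1-m)^2|\psi|^2s_1$, which tends to zero.

Now write

$$tA^2t=c+\{m(1-m)t^2-c\}+t\{A^2-m(1-m)\}t.$$

The first expression in braces is dispersed, and the second has expectation zero. By (A.12),

$$E\|z_{j+1}\|^2=E\langle z_j,tA^2tz_j\rangle=E\langle z_j,cz_j\rangle+o(1).$$

Together with (A.11), this gives

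$$\limsup_{\epsilon\downarrow0}E\|z_j\|^2\le(1-\delta/M)^j\|\psi\|^2. \tag{A.13}$$

By (A.4), the left side of (A.10) is the expected minimum of $\langle e,re\rangle$ over $e\in\psi+\operatorname{ran}Q$. The minimizer $e^*$ satisfies $Qre^*=0$, so the minimum is $\langle\psi,re^*\rangle$.

Fix $n$, put $\xi=t(z_0+\cdots+z_n)$, and consider the admissible vector $e=z_0-Q\xi$. Since $A\xi=-(z_1+\cdots+z_{n+1})$,

$$e=(1-mt)(z_0+\cdots+z_n)+z_{n+1}.$$

Using $D(1-mt)=t$, we obtain $De=\xi+Dz_{n+1}$, and hence

$$re=z_0+(I-Q)\xi+Dz_{n+1}.$$

Because $e-e^*\in\operatorname{ran}Q$,

$$\frac\delta M\|e-e^*\|^2\le\langle e-e^*,r(e-e^*)\rangle=\langle e-e^*,Dz_{n+1}\rangle.$$

It follows that

$$\langle\psi,re^*\rangle=\|z_0\|^2+\langle z_0,\xi\rangle+O(\|\psi\|\|z_{n+1}\|),$$

with a constant depending only on $M/\delta$. Here $E\|z_0\|^2=\int\sigma_w|\phi|^2$, and $E\langle z_0,\xi\rangle\to0$ by (A.12). Let $\epsilon\downarrow0$ and then $n\to\infty$, using (A.13). This proves (A.10) in the present case.

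*Step 2: general $W$.* Step 1 applies to $W+\delta$ for $0<\delta\le1$, with $\Phi(\eta)$ replaced by $\Phi(\eta+\delta)+\delta$. Let $w^\delta$ be the corresponding largest solution. Comparing iterates shows that $w^\delta\ge w_*$ and that $w^\delta$ decreases as $\delta\downarrow0$. Its limit solves $w=\Phi(\eta_w)$, and so equals $w_*$. Therefore $\sigma_{w^\delta}\downarrow\sigma_{w_*}$.

It remains to compare $W_\epsilon$ with $W_\epsilon+\delta$ uniformly as $\epsilon\downarrow0$. Let $\Pi=Q_1$ and $B=W_\epsilon^{1/2}\Pi$. For $s>0$, put

$$v=(B^*B+s)^{-1}B^*W_\epsilon^{1/2}\phi\in\mathcal K.$$

Then $\|v\|\le M\|\phi\|/s$ and

$$W_\epsilon^{1/2}(\phi-v)=s(BB^*+s)^{-1}W_\epsilon^{1/2}\phi.$$

The projection onto the kernel of $BB^*$ is $I-Q_{W_\epsilon}$. Let $k_s(y)=s/(s+y)$ for $y>0$ and $k_s(0)=0$. Inserting $v$ in (A.4) for $W_\epsilon+\delta$ and using $k_s^2\le k_s$ gives

$$0\le\int(\sigma_{W_\epsilon+\delta}-\sigma_{W_\epsilon})|\phi|^2\le M\sup|\phi|^2\,\tau(k_s(BB^*))+\delta(1+M/s)^2\|\phi\|^2. \tag{A.14}$$

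Let $O$ be the partial isometry in the polar decomposition of $B$. Applying the first identity in (A.3) to $O\,k_s(B^*B)^{1/2}$ shows that $\tau(k_s(BB^*))=\tau(k_s(B^*B))$.

The inverse of a compression of a positive definite operator is at most the compression of its inverse. Hence

$$k_s(B^*B)\le s\,\Pi(s+\Pi W_\epsilon\Pi)^{-1}\Pi\le\Pi\,\frac s{s+W_\epsilon}\,\Pi.$$

By (A.3), Lemma 1 and Proposition 1,

$$\limsup_{\epsilon\downarrow0}\tau(k_s(BB^*))\le\lim_{\epsilon\downarrow0}\int\frac{s\,m_1}{s+W_\epsilon}\,d\omega\le(2\pi)^d\lambda\int\frac s{s+y}\,\nu(dy).$$

The right side tends to zero with $s$, because $\nu(\{0\})=0$. In (A.14), let $\epsilon\downarrow0$, then $\delta\downarrow0$, and then $s\downarrow0$. This proves (A.10). ∎

**Proof of Proposition 4.** The covariance of $h$ is $\hat h(0)-|x|+o(|x|)$ near zero (Stein, 2015, equation (10)), so $Ee(\{\epsilon\})^2\sim2\epsilon$. Put

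$$p_\ell(x)=\frac{\sin^2\pi x}{\pi^2(x+\ell)^2},\qquad \widetilde W(u)=\pi u^2h(u),$$

and note that $\sum_{\ell\in\mathbb Z}p_\ell=1$. Kolmogorov's formula (Stein, 2015, equation (27)) and $\int_0^1\log\sin^2\pi x\,dx=-\log4$ give

$$\log R(\epsilon)=\int_0^1\log\Sigma_\epsilon(x)\,dx+o(1),\qquad \Sigma_\epsilon(x)=\sum_\ell p_\ell(x)\widetilde W\Big(\frac{2\pi(x+\ell)}\epsilon\Big).$$

By (5),

$$\widetilde W(u)=1+\sin\frac{u^2}{2\pi}+\frac{u^2/(2\pi^2)-1}{(1+u^2)^2}.$$

The last term tends to zero and is nonnegative for $u^2\ge2\pi^2$. Write $n=\epsilon^{-2}$. The functions $\Sigma_\epsilon$ are uniformly bounded above, and for small $\epsilon$,

$$\Sigma_\epsilon(x)\ge p_1(x)\{1+\sin2\pi n(x+1)^2\}.$$

Hence $\log\Sigma_\epsilon$ is bounded in $L^2(0,1)$, and so is uniformly integrable.

The phase of the $\ell$th term is $2\pi(nx^2+2nx\ell+n\ell^2)$. For $x$ uniform on $(0,1)$, Weyl's criterion shows that $(x,nx^2,2nx)$ modulo 1 converges in distribution to three independent uniform variables $(x,a,y)$. Suppose $n\to\infty$ along a sequence for which $n$ modulo 1 tends to $\beta$. After a shift of $a$, the variable $\Sigma_\epsilon$ then converges in distribution to $1-Y_\beta$, where

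$$Y_\beta=\sum_\ell p_\ell(x)\cos2\pi(a+\ell y+\ell^2\beta).$$

Along this sequence, $R(\epsilon)\to\Lambda(\beta):=\exp E\log(1-Y_\beta)>0$.

The distribution of $Y_\beta$ is symmetric, so monotone convergence gives

$$-\log\Lambda(\beta)=\sum_{j\ge1}\frac{EY_\beta^{2j}}{2j}>0.$$

Expand each cosine into exponentials. A term with signs $s_i=\pm1$ and indices $\ell_i$ survives integration in $a$ and $y$ exactly when $\sum s_i=0$ and $\sum s_i\ell_i=0$. It then contributes a positive multiple of $\exp(2\pi i\beta\sum s_i\ell_i^2)$, and $\sum s_i\ell_i^2$ is even. Therefore

$$-\log\Lambda(\beta)=\sum_{k\ge0}c_k\cos4\pi k\beta,\qquad c_k\ge0,\qquad \sum_kc_k=-\log\Lambda(0)<\infty.$$

The indices $(1,-1,0,0)$ with signs $(+,+,-,-)$ show that $c_1>0$. Thus $\Lambda$ is continuous, has period $1/2$ and is minimal only at multiples of $1/2$. Compactness of the circle now gives $R(\epsilon)-\Lambda(\epsilon^{-2})\to0$.

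To evaluate $\Lambda(0)$, compare Fourier coefficients in $y$ to obtain

$$\sum_\ell p_\ell(x)e^{2\pi i\ell y}=e^{-2\pi ixy}(1-y+ye^{2\pi ix}),\qquad 0\le y\le1.$$

The squared modulus of this expression is $1-S^2$, where $S=2\{y(1-y)\}^{1/2}\sin\pi x$. Integrating over $a$ gives $\log\Lambda(0)=E\log\{(1+S)/2\}$.

The variable $S$ is a coordinate of the point on the unit sphere with height $2y-1$ and longitude $\pi x$. That point is uniform on a hemisphere, so $S$ is uniform on $(0,1)$ by Archimedes' theorem. Hence

$$\log\Lambda(0)=\int_0^1\log\frac{1+s}2\,ds=\log2-1.\qquad∎$$
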